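\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bs}{\beta^\star}
\newcommand{\bo}{\hat\beta^o}
\newcommand{\bb}{\bar\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{\bf A Sharp Sample-Size Threshold for Support Recovery from Quadratic Measurements via Weakly-Convex-Concave Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Yang, Zhang and Wang proved that least squares with a weakly convex--concave penalty has a local minimizer that recovers an $s$-sparse signal in $\R^d$ from $n\gtrsim s^4$ noisy quadratic measurements. For the same signals and noise, we find the number of random measurements that is actually needed. Take a suitably tuned bounded penalty with slope $\lambda$ at zero and weak convexity parameter $\mu$. Once $n$ exceeds $s+s\ln(d/s)/\ln(\mu/\lambda)$ by a fixed factor, the global minimizer is unique up to sign and has exactly the true support. This holds for a class of designs that includes symmetric Gaussian matrices and Gaussian phase retrieval, and the threshold is sharp for the former. A data-driven tuning lowers the threshold to $s\ln d/\ln s$, and below this value no estimator recovers the support. We also strengthen the local result for fixed designs.
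\end{abstract}

\noindent{\it Keywords:} Nonconvex statistics, Global minimizer, Oracle property, Phase retrieval, Sharp threshold.

\section{Introduction}

Phase retrieval, state estimation in power networks and distance geometry all lead to observations that are quadratic in an unknown vector. When this vector lies in $\R^d$ and has only $s$ nonzero entries, far fewer than $d$ observations may be enough. Without noise, $2s$ generic real measurements determine it up to sign \citep{Wen}.

The guarantees for noisy data ask for more. Stability and risk bounds over the set of sparse vectors start at order $s\ln(ed/s)$ measurements \citep{EM,LM}. The polynomial-time methods of \citet{CLM}, \citet{CNL} and \citet{Wen} use order $s^2\ln d$ measurements, and the last uses order $s\ln d$ from a warm start. Less is known about the support. \citet{Fan18} proved a weak oracle property for the $\ell_q$ penalty. \citet{TS} obtained nearly matching information-theoretic bounds for \emph{approximate} support recovery in complex Gaussian phase retrieval, and noted that their technique is less suited to exact recovery.

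We work with the model
\begin{equation}\label{model}
y_i=\beta^{\star\top}Z_i\bs+\eps_i,\qquad i=1,\dots,n,
\end{equation}
in which the $Z_i\in\R^{d\times d}$ are symmetric, and with the criterion
\begin{equation}\label{prob}
F(\beta)=L(\beta)+P(\beta),\qquad L(\beta)=\frac1{4n}\sum_{i=1}^n(\beta^\top Z_i\beta-y_i)^2,\qquad P(\beta)=\sum_{j=1}^dp(|\beta_j|).
\end{equation}
A weakly convex--concave penalty (WCCP) is a concave $p$ with finite slope $\lambda=p'(0)$ for which $p(x)+\mu x^2/2$ is convex. Our starting point is Theorem 2 of \citet{Fan26}, which treats signals whose nonzero entries have constant order. It assumes a partial orthogonality condition on the design, $n\gtrsim s^4$, $\mu\lesssim s$ and
\[
s\sqrt{(s\ln n+\ln d)/n}\lesssim\lambda\lesssim\sqrt s .
\]
It concludes that some local minimizer of $F$ vanishes off the true support and has error $O(\sqrt{\ln n/n}+\lambda/\sqrt s)$. The simulations in that paper also suggest that recovery improves with the standardized concavity, which in our normalization is $\kappa=\mu/\lambda$.

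Related questions have been studied in linear models. \citet{ZZ} and \citet{LW} identify global solutions of concave-penalized problems with oracle estimators, under conditions of restricted eigenvalue type. For noiseless linear measurements, \citet{CG} show that a bounded weakly convex penalty behaves like $\ell_0$ as $\mu/\lambda\to\infty$. \citet{CS} give a sufficient sample size for $\ell_q$ minimization whose logarithmic term shrinks with $q$. We know of no result that gives the sample size required by \eqref{prob} as a function of $\kappa$.

We prove three results.
\begin{enumerate}
\item For fixed designs, Theorem \ref{t1} contains Theorem 2 of \citet{Fan26} up to the values of the constants. For penalties that become flat, such as SCAD and MCP, it needs neither partial orthogonality nor $n\gtrsim s^4$, and the error is $O(n^{-1/2})$ in probability.
\item Our main result, Theorem \ref{t2}, concerns random designs and bounded penalties. It shows that the same point is the unique \emph{global} minimizer over $\R^d$, up to sign, as soon as $n$ exceeds
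\begin{equation}\label{nk}
n_\kappa=s+\frac{s\ln(d/s)}{\ln\kappa}
\end{equation}
by a fixed factor. The choice $\kappa=s^{1-o(1)}$ is admissible and gives $n_\kappa\sim s\ln d/\ln s$.
\item Theorem \ref{t3} gives matching lower bounds. No estimator finds the support below $s\ln d/\ln s$. For symmetric Gaussian designs, global minimization of $F$ is inconsistent below $n_\kappa$.
\end{enumerate}
For instance, if $d=s^a$ with $a>1$, then $(a+o(1))s$ measurements are necessary and sufficient. This is of smaller order than $s\ln(d/s)$, so the usual restricted isometry estimates are not available. We use small-ball estimates at scale $1/\kappa$ instead.

Section 2 treats fixed designs, Section 3 gives the thresholds, and Section 4 discusses their scope. The proofs are in Appendices A and B.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $\dist(u,v)=\min\{\|u-v\|,\|u+v\|\}$. On $\R^n$ we use
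\[
\ip x{x'}_n=\frac1n\sum_ix_ix_i',\qquad \|x\|_n=\ip xx_n^{1/2},\qquad |x|_n=\frac1n\sum_i|x_i|\le\|x\|_n .
\]
The design enters through the symmetric bilinear map $Q(u,v)=(u^\top Z_iv)_{i\le n}$. The support of $\bs$ is $\Gamma$, with $|\Gamma|=s$, and $\bb=\bs/\|\bs\|$. The vectors supported on $\Gamma$ form the space $\R^\Gamma$, and $\beta_\Gamma$ is the projection of $\beta$ onto it. The positive constants $c,C$ may change from line to line and do not depend on $n,s,d,\lambda,\mu$. We write $x\ll x'$ for $x=o(x')$, and ``whp'' for ``with probability tending to one''.

\section{Finite Sample Statistical Results}

As in \citet{Fan26}, we assume throughout that for fixed constants $0<c_1\le c_2$,
\begin{equation}\label{signal}
c_1\le|\bs_j|\le c_2\qquad(j\in\Gamma).
\end{equation}

\begin{assumption}\label{a1}
The function $p$ is concave, nondecreasing and continuously differentiable on $[0,\infty)$, with $p(0)=0$ and $p'(0)=\lambda>0$.
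\end{assumption}

Our $\lambda$ is the product $\lambda_n\varrho$ of \citet{Fan26}. We measure the shrinkage of the true coefficients by
\[
b=p'(c_1/2)\in[0,\lambda].
\]

\begin{assumption}\label{a2}
The errors are independent, centered and sub-Gaussian with a fixed variance proxy $\sigma^2$. They are independent of the design.
\end{assumption}

\begin{assumption}\label{a3}
There are constants $c_3,c_4>0$ such that for all unit vectors $u,v\in\R^\Gamma$ and all $j\notin\Gamma$,
\[
\|Q(u,\bb)\|_n\ge c_3,\qquad \|Q(u,v)\|_n\le c_4\sqrt s,\qquad \|Q(u,e_j)\|_n\le c_4\sqrt s .
\]
\end{assumption}

The first two inequalities are weaker than Assumption 3 of \citet{Fan26}. The third follows from their normalization $\sum_i\max_{j,k}(Z_i)_{jk}^2=n$. Put
\[
\nu=\max\Big\{1,\ \max_{j\notin\Gamma}\|Q(e_j,\bb)\|_n\Big\}.
\]
Then $\nu\le C\sqrt s$ always, and $\nu$ is bounded whp in the setting of Theorem \ref{t2}.

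\begin{theorem}\label{t1}
Let the design be fixed and let Assumptions \ref{a1}--\ref{a3} hold. There are $c,C>0$, depending only on $c_1,\dots,c_4$ and $\sigma$, with the following property. Let $1\le t\le n$, and suppose that
\begin{equation}\label{t1cond}
r_n:=\sqrt{\frac{s+t}{ns}}+\frac b{\sqrt s}\le c,\qquad
\lambda>\lambda_0:=C\nu\sqrt s\Big(\sqrt{\frac{t+\ln d}n}+b\Big).
\end{equation}
Then, with probability at least $1-e^{-t}$, $F$ has a local minimizer $\bo$ such that
\begin{itemize}
\item[(i)] $\sign(\bo_j)=\sign(\bs_j)$ for every $j\le d$;
\item[(ii)] $\|\bo-\bs\|\le Cr_n$.
\end{itemize}
If the design also satisfies
\begin{equation}\label{po}
\Big|\sum_i(Z_i)_{kl}(Z_i)_{jm}\Big|\le c_5\sqrt n\qquad(k,l,m\in\Gamma,\ j\notin\Gamma),
\end{equation}
then $\lambda_0$ may be replaced by $C\nu\sqrt{s(t+\ln d)/n}+C(1+c_5)s^{5/2}r_n/\sqrt n$.
\end{theorem}

\begin{remark}
Condition \eqref{po} is one half of Assumption 4 of \citet{Fan26}. Take $t=\ln n$ and $s^2\le c\sqrt n$ with $c$ small. The second value of $\lambda_0$ is then at most $Cs\sqrt{\ln(nd)/n}+\lambda/2$. Up to constants, this gives their Theorem 2 with a weaker lower bound on $\lambda$ and no condition on $\mu$. When $b=0$, condition \eqref{t1cond} asks for no orthogonality, and $n$ may be proportional to $s$.
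\end{remark}

\section{Sharp Thresholds for the Global Minimizer}

From now on $s\to\infty$, and $n,d,\lambda,\mu,\bs$ depend on $s$.

\begin{assumption}\label{a4}
The penalty is $p(x)=(\lambda/\kappa)\psi(\kappa x)$ with $\kappa=\mu/\lambda$. Here $\psi$ is a fixed bounded, concave, nondecreasing function with $\psi(0)=0$ and $\psi'(0)=1$. The derivative $\psi'$ is $1$-Lipschitz, and its Lipschitz constant on $[x,\infty)$ tends to zero as $x\to\infty$.
\end{assumption}

Such a penalty is a WCCP with parameters $\lambda$ and $\mu$. Concavity gives $b\le 2p(c_1/2)/c_1\le C\lambda^2/\mu$.

\begin{example}
MCP \citep{Zhang} has $\psi'(x)=(1-x)_+$. The choice $\psi'(x)=\min\{1,(\frac a{a-1}-x)_+\}$ with $a>2$ gives a multiple of SCAD \citep{FL}. In both cases $b=0$ for large $\kappa$. The exponential penalty has $\psi(x)=1-e^{-x}$, and the transformed $\ell_1$ penalty has $\psi(x)=2x/(2+x)$.
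\end{example}

\begin{assumption}\label{a5}
The $Z_i$ are independent and identically distributed. There is a constant $K$ such that $\E\exp(|u^\top Z_iv|/K)\le2$ for all unit $u,v\in\R^d$, and one of the following holds.
\begin{itemize}
\item[(a)] $\PP(|u^\top Z_iv|\le x)\le Kx$ for all unit $u,v$ and all $x>0$.
\item[(b)] $Z_i=a_ia_i^\top$, and $\PP(|a_i^\top u|\le x)\le Kx$ for all unit $u$ and all $x>0$.
\end{itemize}
\end{assumption}

\begin{example}
The \emph{symmetric Gaussian design} is $Z_i=(G_i+G_i^\top)/2$, where $G_i$ has independent $N(0,1)$ entries. It satisfies (a). Phase retrieval with $a_i\sim N(0,\Sigma)$ satisfies (b) if the eigenvalues of $\Sigma$ stay bounded away from zero and infinity. No incoherence is required of $\Sigma$.
\end{example}

\begin{theorem}\label{t2}
Let Assumptions \ref{a2}, \ref{a4} and \ref{a5} hold, with $d\ge2s$ and $\ln d=O(\sqrt n)$. Suppose that
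\begin{equation}\label{tuning}
\lambda\gg1+\sqrt{\frac{s\ln d}n}+b\sqrt s,\qquad \mu\gg\lambda+bs+\sqrt{\ln n},\qquad \mu=O(s).
\end{equation}
If $n\ge(1+\gamma)n_\kappa$ for a fixed $\gamma>0$, then whp $F$ has exactly two global minimizers $\pm\bo$ on $\R^d$, and
\begin{itemize}
\item[(i)] $\sign(\bo_j)=\sign(\bs_j)$ for every $j\le d$;
\item[(ii)] $\|\bo-\bs\|\le C(n^{-1/2}+bs^{-1/2})$;
\item[(iii)] if $b=0$, then $\pm\bo$ are the only minimizers of the unpenalized loss $L$ over $\R^\Gamma$.
\end{itemize}
\end{theorem}

The following tuning uses no knowledge of $s$, $\sigma$, $c_1$ or $c_2$.

\begin{corollary}\label{cor}
Let Assumptions \ref{a2}, \ref{a4} and \ref{a5} hold, with $d\ge2s$, $\ln d=O(\sqrt n)$ and $\ln n=O(s)$. Take $\mu=2+|y|_n$ and $\lambda=\ln\mu$. Then the conclusions of Theorem \ref{t2} hold whenever, for a fixed $\gamma>0$,
\[
n\ge(1+\gamma)\frac{s\ln d}{\ln s}.
\]
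\end{corollary}

Neither sample size can be reduced.

\begin{theorem}\label{t3}
Let $d/s\to\infty$ and fix $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] Let Assumption \ref{a5} hold, let $c_1<c_2$, and let the errors in Assumption \ref{a2} be $N(0,\sigma^2)$ with $\sigma>0$. Independently of the design and the errors, draw $\Gamma$ uniformly among sets of size $s$, and draw the nonzero entries of $\bs$ independently and uniformly from $[c_1,c_2]$. If $n\le(1-\gamma)s\ln d/\ln s$, then every estimator $\hat\Gamma$ satisfies $\PP(\hat\Gamma=\Gamma)\to0$.
\item[(ii)] Let the design be symmetric Gaussian, and let Assumptions \ref{a2} and \ref{a4} hold with $\kappa\to\infty$. If $n\le(1-\gamma)n_\kappa$, then whp no $\beta$ with $\dist(\beta,\bs)<c_1\sqrt{\gamma s}/4$ is a global minimizer of $F$.
\end{itemize}
\end{theorem}

\begin{remark}
Suppose that $d/s\to\infty$ and $\ln d=O(s/\ln s)$. Corollary \ref{cor} and Theorem \ref{t3}(i) then identify $s\ln d/\ln s$ as the information-theoretic threshold for exact support recovery over the class \eqref{signal}, for every design in Assumption \ref{a5}. Informally, each observation carries about $\ln s$ nats. Locating the support costs $s\ln(d/s)$ nats, and resolving the coefficients to the noise level costs $s\ln s$ more.
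\end{remark}

\begin{remark}
Theorems \ref{t2} and \ref{t3}(ii) give the exact effect of concavity. Take the symmetric Gaussian design with $d=s^a$, $a>1$, and MCP with $\lambda=\ln s$ and $\mu=s^\theta$, $0<\theta\le1$. The threshold is $n/s=1+(a-1)/\theta$. Above it, the global minimizer is the oracle least squares estimator. Below it, the error of any global minimizer is at least a constant multiple of $\|\bs\|$.
\end{remark}

\section{Discussion}

A penalty with finite slope and $\mu=O(s)$, the order allowed by \citet{Fan26}, recovers the support from asymptotically as few measurements as any procedure. The rate $n^{-1/2}$ does not conflict with the minimax rate $\sqrt{\ln d/n}$ of \citet{CLM} for signals of this norm, because \eqref{signal} keeps the nonzero entries away from zero.

The results have three limitations. Theorem \ref{t2} is asymptotic and covers only bounded penalties, so the $\ell_1$ and logarithmic penalties fall under Theorem \ref{t1} alone. The lower bound for a prescribed $\kappa$ is proved only for the symmetric Gaussian design. Finally, we do not claim that the global minimizer can be computed in polynomial time at these sample sizes.

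\appendix
\section{Proofs of Theorems 1 and 2}

\noindent{\bf Proof of Theorem \ref{t1}.}
Like \citet{LW} and \citet{Fan26}, we solve a problem restricted to $\Gamma$ and then bound the gradient off $\Gamma$. The gain comes from the residual expansion \eqref{resid} below.

Write $Xu=Q(u,\bs)$, and let $\Pi$ be the orthogonal projection onto $X\R^\Gamma$. By Assumption \ref{a3} this space has dimension $s$, so $n\ge s$. For fixed $x$, the variable $\ip\eps x_n$ is sub-Gaussian with variance proxy $\sigma^2\|x\|_n^2/n$. Take union bounds over $j$ and over $1/4$-nets, of size at most $9^s$, of unit spheres in dimension $s$. With probability at least $1-e^{-t}$, for all unit $u,v\in\R^\Gamma$ and all $j\notin\Gamma$,
\begin{gather}
\|\Pi\eps\|_n\le C\sqrt{(s+t)/n},\qquad |\ip\eps{Q(u,v)}_n|\le C\sqrt{s(s+t)/n},\label{e1}\\
|\ip\eps{Q(u,e_j)}_n|\le C\sqrt{s(s+t+\ln d)/n},\label{e2}\\
|\ip\eps{Xe_j}_n|+|\ip{(I-\Pi)\eps}{Xe_j}_n|\le C\nu\sqrt{s(t+\ln d)/n}.\label{e3}
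\end{gather}
We work on this event.

Let $r_0=\min\{c_1/2,\,c_1c_3/c_4\}$. For $h\in\R^\Gamma$ with $\|h\|\le r_0$,
\[
\|Xh\|_n\ge c_1c_3\sqrt s\|h\|\ge\|Q(h,h)\|_n .
\]
Hence $\Delta=2Xh+Q(h,h)$ satisfies $\|Xh\|_n\le\|\Delta\|_n\le3\|Xh\|_n$. Since $p$ is $b$-Lipschitz on $[c_1/2,\infty)$, \eqref{e1} gives
\[
F(\bs+h)-F(\bs)\ge\tfrac14\|\Delta\|_n^2-\tfrac12\ip\eps\Delta_n-b\sqrt s\|h\|
\ge\tfrac14\|Xh\|_n^2-C\sqrt s\,r_n\|Xh\|_n .
\]
Now let $h$ minimize the left side over this ball, and put $\bo=\bs+h$. Then
\begin{equation}\label{oracle}
F(\bo)\le F(\bs),\qquad\|\Delta\|_n\le C\sqrt s\,r_n,\qquad\|h\|\le Cr_n<r_0,
\end{equation}
provided $c$ in \eqref{t1cond} is small. This proves (i) and (ii), and shows that $\bo$ is a local minimizer of $F$ on $\R^\Gamma$.

Let $\hat\eps=y-Q(\bo,\bo)=\eps-\Delta$, so that $\ip{\nabla L(\bo)}u=-\ip{\hat\eps}{Xu+Q(u,h)}_n$. For unit $u\in\R^\Gamma$, stationarity bounds this quantity by $b\sqrt s$ in absolute value. Also $|\ip{\hat\eps}{Q(u,h)}_n|\le Csr_n^2$, by \eqref{e1}, \eqref{oracle} and Assumption \ref{a3}. As $\|Xu\|_n\ge c\sqrt s$, it follows that $\|\Pi\hat\eps\|_n\le C(b+\sqrt s\,r_n^2)$. Moreover $(I-\Pi)\hat\eps=(I-\Pi)(\eps-Q(h,h))$. Using $b\le\sqrt s$ and $s,t\le n$, we obtain
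\begin{equation}\label{resid}
\|\hat\eps-(I-\Pi)\eps\|_n\le C(b+\sqrt s\,r_n^2)\le C\Big(b+\frac{s+t}{n\sqrt s}\Big)\le C\big(b+\sqrt{t/n}\big).
\end{equation}
For $j\notin\Gamma$, \eqref{e2}--\eqref{resid} now give
\begin{align*}
|\ip{\hat\eps}{Xe_j}_n|&\le C\nu\sqrt{s(t+\ln d)/n}+C\nu\sqrt s\big(b+\sqrt{t/n}\big),\\
|\ip{\hat\eps}{Q(e_j,h)}_n|&\le Csr_n^2+C\sqrt{s\ln d/n}\le C\sqrt s\big(b+\sqrt{(t+\ln d)/n}\big).
\end{align*}
Therefore
\begin{equation}\label{grad}
\max_{j\notin\Gamma}|\nabla_jL(\bo)|\le\lambda_0<\lambda .
\end{equation}
Under \eqref{po} we may instead write $\nabla_jL(\bo)=\ip{\Delta-\eps}{Q(e_j,\bo)}_n$ and use
\begin{align*}
|\ip\Delta{Q(e_j,\bo)}_n|&\le c_5n^{-1/2}\|h\|_1\|2\bs+h\|_1\|\bo\|_1\le Cc_5s^{5/2}r_n/\sqrt n,\\
|\ip\eps{Q(e_j,\bo)}_n|&\le C\nu\sqrt{s(t+\ln d)/n}+Csr_n/\sqrt n .
\end{align*}
This gives \eqref{grad} with the second value of $\lambda_0$.

Finally, $\nabla L$ is continuous and $p(x)/x\to\lambda$ as $x\downarrow0$. So \eqref{grad} implies $F(\beta)\ge F(\beta_\Gamma)\ge F(\bo)$ for all $\beta$ near $\bo$.\qed

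\medskip
Theorem \ref{t2} needs four lemmas, all under Assumption \ref{a5}. We twice use the following fact, which is seen by listing the vertices of the polytope concerned. For a positive integer $m$,
\begin{equation}\label{hull}
\|v\|_\infty\le x,\ \ \|v\|_1\le mx\quad\Longrightarrow\quad v\in x\sqrt m\,\mathcal B_m,
\end{equation}
where $\mathcal B_m$ is the convex hull of the $m$-sparse unit vectors.

\begin{lemma}\label{l1}
Let $H\ge1$, and let $\mathcal V$ be a union of at most $e^H$ subspaces of dimension at most $H$. With probability at least $1-2e^{-H}$, all unit $u,v\in\mathcal V$ satisfy
\[
|Q(u,v)|_n\le C(1+H/n),\qquad\|Q(u,v)\|_n\le C(1+H/\sqrt n).
\]
For the symmetric Gaussian design, $H/\sqrt n$ may be replaced by $\sqrt{H/n}$.
\end{lemma}

\begin{proof}
Fix unit $u,v$ and put $\xi_i=|u^\top Z_iv|/K$. Markov's inequality gives $\PP(\sum_i\xi_i>n\ln2+x)\le e^{-x}$. Next, $\xi_i$ is stochastically dominated by $\ln2+(g_i^2+g_{n+i}^2)/2$, where $g\sim N(0,I_{2n})$. So $\|\xi\|$ is dominated by $\sqrt n\ln2+\|g\|_4^2$. The norm $\|g\|_4$ is $1$-Lipschitz and has mean at most $(6n)^{1/4}$. Gaussian concentration thus gives $\|\xi\|\le C(\sqrt n+x)$ with probability at least $1-e^{-x}$. For the symmetric Gaussian design it gives $\|\xi\|\le C(\sqrt n+\sqrt x)$ directly.

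Take $x=8H$ and a union bound over the at most $(9e)^{2H}$ pairs of points from $1/4$-nets of the unit spheres of the subspaces. By bilinearity, each supremum is at most twice the maximum over the nets.
\end{proof}

To treat the two cases of Assumption \ref{a5} together, define
\begin{align*}
\text{(a)}\quad&\omega_i=1,&&D_i(x,x')=|x^\top Z_ix-x'^\top Z_ix'|,\\
\text{(b)}\quad&\omega_i=\min\{1,|a_i^\top\bb|\},&&D_i(x,x')=\big||a_i^\top x|-|a_i^\top x'|\big| .
\end{align*}
For every $\beta$ and every $R\ge\|\bs\|$,
\begin{equation}\label{factor}
|\beta^\top Z_i\beta-\beta^{\star\top}Z_i\bs|\ge\|\bs\|^2\,\omega_iD_i(\beta/R,\bs/R).
\end{equation}
This is homogeneity in case (a), and follows by factoring a difference of squares in case (b). Also,
\begin{equation}\label{sb}
\PP\big(D_i(x,x')\le z\big)\le\frac{2Kz}{\dist(x,x')}\qquad\text{if }\max\{\|x\|,\|x'\|\}\ge\tfrac12 .
\end{equation}
Indeed, in case (a), $D_i=|(x-x')^\top Z_i(x+x')|$ and $\max_\pm\|x\pm x'\|\ge1/2$. In case (b), $D_i=\min_\pm|a_i^\top(x\pm x')|$.

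\begin{lemma}\label{l2}
The event $\mathcal G=\{\prod_i\omega_i\ge(e+eK)^{-2n}\}$ has probability at least $1-e^{-n}$. Let $\xi_1,\dots,\xi_n\ge0$ be independent, with $\PP(\xi_i\le z)\le Az$ for all $z>0$. They may depend on the $\omega_i$. Then for every $z>0$,
\[
\E\Big[1_{\mathcal G}\prod_i(1+\omega_i\xi_i/z)^{-2}\Big]\le(C\min\{1,Az\})^n,\qquad
\PP\Big(\mathcal G,\ \frac1n\sum_i\omega_i\xi_i\le z\Big)\le(CAz)^n .
\]
\end{lemma}

\begin{proof}
We have $\E\omega_i^{-1/2}\le1+K$, so the first claim follows from Markov's inequality. Since $\omega_i\le1$, on $\mathcal G$ the product is at most $C^n\prod_i(1+\xi_i/z)^{-2}$. These factors are independent and at most one, and
\[
\E(1+\xi_i/z)^{-2}=\int_0^\infty\frac{2\,\PP(\xi_i\le zx)}{(1+x)^3}\,dx\le Az .
\]
This proves the first bound. If $n^{-1}\sum_i\omega_i\xi_i\le z$, then $\prod_i(1+\omega_i\xi_i/z)\le2^n$ by the arithmetic--geometric mean inequality. Markov's inequality gives the second bound.
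\end{proof}

For the rest of this appendix the hypotheses of Theorem \ref{t2} are in force. Put $\tau=\lambda/\kappa=\lambda^2/\mu=\mu/\kappa^2$ and $\psi_\infty=\sup\psi$. By \eqref{tuning}, $1\ll\kappa\ll s$ and $s\tau\to\infty$. We work on the event $\|\eps\|_n\le C$, which holds whp. The threshold $n_\kappa$ comes from the next lemma.

\begin{lemma}\label{l3}
Fix $\eta\in(0,1)$ with $1+\eta<(1-\eta)(1+\gamma)$. Whp, every $\beta\in\R^d$ with $F(\beta)\le F(\bs)$ satisfies $\dist(\beta,\bs)\le C\kappa^{-\eta}\sqrt s$.
\end{lemma}

\begin{proof}
Since $F(\bs)\le C+s\tau\psi_\infty$ and $\mu=O(s)$, any such $\beta$ satisfies
\begin{equation}\label{level}
\sum_j\psi(\kappa|\beta_j|)\le(1+o(1))s\psi_\infty,\qquad
|Q(\beta,\beta)-Q(\bs,\bs)|_n\le C\sqrt{s\tau}\le Cs/\kappa .
\end{equation}
Fix $M$ with $\psi(M)>\psi_\infty/(1+\eta)$, and let $m=\lceil(1+\eta)s\rceil$. Concavity gives $\psi(x)\ge\psi(M)\min\{1,x/M\}$, so $\sum_j\min\{1,\kappa|\beta_j|/M\}\le m$ for large $s$. Let $u$ keep the entries of $\beta$ that exceed $M/\kappa$ in absolute value. Then $u$ is $m$-sparse, and $\beta-u\in(M\sqrt m/\kappa)\mathcal B_m$ by \eqref{hull}.

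Take a $\kappa^{-1}$-net of the unit ball of each $m$-dimensional coordinate subspace. Let $\mathcal N$ be the product of their union with a $\kappa^{-1}$-net of $[0,1]$. The nets can be chosen so that
\begin{equation}\label{count}
\ln|\mathcal N|\le m\ln(ed/m)+(m+1)\ln(3\kappa)\le(1+\eta+o(1))\,n_\kappa\ln\kappa .
\end{equation}
Put $R=\max\{\|u\|,\|\bs\|\}\ge c_1\sqrt s$. Approximating $(u/R,\|\bs\|/R)$, we find $(x,\theta)\in\mathcal N$ with $\max\{\|x\|,\theta\}\ge1/2$ such that
\[
v=\beta/R-x\quad\text{and}\quad v'=\bs/R-\theta\bb\quad\text{lie in }(C/\kappa)\mathcal B_m .
\]
Apply Lemma \ref{l1} to the $m$-sparse vectors, with $H=m\ln(ed/m)\le Cn\ln\kappa$. By convexity, whp $|Q(\cdot,\cdot)|_n\le C\ln\kappa$ on $\mathcal B_m\times\mathcal B_m$. The quantity $\omega_i|D_i(\beta/R,\bs/R)-D_i(x,\theta\bb)|$ is at most
\[
|v^\top Z_i(2x+v)|+|v'^\top Z_i(2\theta\bb+v')|\ \text{ in case (a)},\qquad
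|v^\top Z_i\bb|+|v'^\top Z_i\bb|\ \text{ in case (b)}.
\]
Together with \eqref{factor} and \eqref{level}, this yields
\begin{equation}\label{bad}
\frac1n\sum_i\omega_iD_i(x,\theta\bb)\le\frac{C\ln\kappa}\kappa .
\end{equation}

Now fix a net point with $\max\{\|x\|,\theta\}\ge1/2$ and $\dist(x,\theta\bb)\ge\kappa^{-\eta}$. By \eqref{sb} and Lemma \ref{l2}, the probability that both $\mathcal G$ and \eqref{bad} hold is at most
\[
(C\kappa^{\eta-1}\ln\kappa)^n=\exp\{-(1-\eta-o(1))\,n\ln\kappa\}.
\]
By \eqref{count} and the choice of $\eta$, whp no such net point satisfies \eqref{bad}. Hence $\dist(\beta,\bs)\le C\kappa^{-\eta}R$. Since $R\le\|\bs\|+\dist(\beta,\bs)$, we get $R\le2\|\bs\|$ for large $s$, and the lemma follows.
\end{proof}

Let $k_0=\tau^{-1}+s\kappa^{-\eta}$, which is at least $1$ for large $s$. By \eqref{tuning}, $\tau^{-1}\le Cs/\lambda^2\ll\min\{s,n/\ln d\}$. Thus $k_0=o(s)$, and $n\ge n_\kappa$ gives
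\[
k_0\ln(ed/k_0)\le\tau^{-1}\ln(ed)+s\kappa^{-\eta}\big(\ln(ed/s)+\eta\ln\kappa\big)\le o(n)+Cn\kappa^{-\eta}\ln\kappa=o(n).
\]
We can therefore fix integers $k$ with
\begin{equation}\label{k}
k_0\ll k\ll s,\qquad k\ln(ed/k)\le n .
\end{equation}
Let $\mathcal V_k$ be the set of vectors with at most $k$ nonzero entries outside $\Gamma$.

\begin{lemma}\label{l4}
Whp, all unit $u,v\in\mathcal V_k$ satisfy
\[
|Q(u,v)|_n\le C,\qquad\|Q(u,v)\|_n\le C\min\{\sqrt n,s\},\qquad|Q(u,\bb)|_n\ge c .
\]
Moreover, whp Assumption \ref{a3} holds with fixed $c_3,c_4$, and $\nu\le C$.
\end{lemma}

\begin{proof}
The first two bounds are Lemma \ref{l1} with $H=s+k\ln(ed/k)$, which is both $O(n)$ and $O(s\sqrt n)$. Call the constant in the first bound $C_1$. For $\delta\in(0,1)$, take $\delta$-nets of the unit spheres of the coordinate subspaces that make up $\mathcal V_k$. They contain at most $e^H(3/\delta)^{s+k}$ points in total.

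For a net point $u$, apply Lemma \ref{l2} with $\xi_i=|u^\top Z_i\bb|$ in case (a) and $\xi_i=|a_i^\top u|$ in case (b). This gives $\PP(\mathcal G,\,|Q(u,\bb)|_n\le2C_1\delta)\le(C\delta)^n$. Since $n-s-k\ge cn$, the sum over the net is at most $(C\delta^c)^n$, which tends to zero for a small fixed $\delta$. The first bound then gives $|Q(u,\bb)|_n\ge C_1\delta$ for every unit $u\in\mathcal V_k$. In particular, the first inequality of Assumption \ref{a3} holds.

The other two inequalities follow from Lemma \ref{l1} for $\mathcal V_1$, with $H=s+1+\ln d=O(\sqrt{sn})$. For $\nu$, apply Lemma \ref{l1} to the lines through $e_1,\dots,e_d,\bb$, with $H=\ln(d+1)=O(\sqrt n)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t2}.}
By Lemma \ref{l4} and \eqref{tuning}, Theorem \ref{t1} applies conditionally on the design, with $t=\ln s$, $r_n\to0$ and $\lambda_0=o(\lambda)$. It provides $\bo=\bs+h$ satisfying (i), (ii) and \eqref{oracle}--\eqref{grad}. The rows of $I-\Pi$ have norm at most one, so whp $\|(I-\Pi)\eps\|_\infty\le C\sqrt{\ln n}$. We work on these events and those of Lemmas \ref{l3} and \ref{l4}. The rest of the argument is deterministic, and all $o(\cdot)$ terms are uniform in $\beta$.

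Let $F(\beta)\le F(\bo)$. We must show that $\beta=\pm\bo$. By Lemma \ref{l3}, after a change of sign, $\|\beta-\bs\|\le C\kappa^{-\eta}\sqrt s$. Put
\[
g=\beta-\bo,\qquad T=\sum_{j\notin\Gamma}\min\{|\beta_j|,\kappa^{-1}\},\qquad\rho=T/\sqrt k .
\]
Note that $\|g\|=o(\sqrt s)$.

\emph{Step 1: $g$ is close to $\mathcal V_k$.}
By concavity, $p(x)\ge\psi(1)\lambda\min\{x,\kappa^{-1}\}$. Concavity and monotonicity also give $p(x_0)-p(x)\le|x_0-x|\,p(x_0)/x_0$ for $x_0>0$ and $x\ge0$. From $F(\beta)\le F(\bs)$ we therefore get
\[
\psi(1)\lambda T\le L(\bs)+P(\bs)-P(\beta_\Gamma)\le C+C\tau\|\beta_\Gamma-\bs\|_1\le C\tau k_0 .
\]
Thus $\kappa T\le Ck_0=o(k)$, and so
\begin{equation}\label{rho}
\mu\rho^2=\lambda T\cdot\kappa T/k\le o(1)\lambda T,\qquad\rho=o(\sqrt s).
\end{equation}
Write $g=g'+g''$, where $g'\in\mathcal V_k$ keeps the entries in $\Gamma$ and the $k$ entries outside $\Gamma$ that are largest in absolute value. The smallest of these $k$ absolute values, say $x$, satisfies $k\min\{x,\kappa^{-1}\}\le T<k/\kappa$. Hence $\|g''\|_\infty\le T/k<\kappa^{-1}$ and $\|g''\|_1\le T$. By \eqref{hull}, $g''\in\rho\mathcal B_k$. The two upper bounds of Lemma \ref{l4} therefore apply to $g$, with $\|g\|+\rho$ in place of its norm.

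\emph{Step 2: the loss.}
Let $\Delta'=Q(\beta,\beta)-Q(\bo,\bo)=2Q(g,\bs)+Q(g,2h+g)$. Then
\[
L(\beta)-L(\bo)-\ip{\nabla L(\bo)}g=\tfrac14\|\Delta'\|_n^2-\tfrac12\ip{\hat\eps}{Q(g,g)}_n .
\]
By Lemma \ref{l4} and $\|g'\|\ge\|g\|-\rho$,
\[
|\Delta'|_n\ge c\sqrt s\|g'\|-C\sqrt s\rho-C(\|g\|+\rho)(\|h\|+\|g\|+\rho)\ge\sqrt s\,(c\|g\|-C\rho).
\]
Since $\mu=O(s)$, this gives $\|\Delta'\|_n^2\ge c\mu(c\|g\|-C\rho)_+^2\ge c\mu\|g\|^2-C\mu\rho^2$. Next, \eqref{resid} with $t\le s\le n$ yields $\|\hat\eps-(I-\Pi)\eps\|_n\le C(b+n^{-1/2})$. Consequently,
\begin{align*}
|\ip{\hat\eps}{Q(g,g)}_n|&\le C\sqrt{\ln n}\,|Q(g,g)|_n+C(b+n^{-1/2})\|Q(g,g)\|_n\\
&\le C(\sqrt{\ln n}+bs+1)(\|g\|+\rho)^2\le o(\mu)(\|g\|^2+\rho^2).
\end{align*}
With \eqref{rho}, we conclude that
\begin{equation}\label{s2}
L(\beta)-L(\bo)-\ip{\nabla L(\bo)}g\ge c\mu\|g\|^2-o(1)\lambda T .
\end{equation}

\emph{Step 3: the penalty.}
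Off $\Gamma$, use \eqref{grad}, $\lambda_0=o(\lambda)$ and the inequality $|x|\le\min\{|x|,\kappa^{-1}\}+\kappa x^2$ to get
\begin{equation}\label{s3}
\sum_{j\notin\Gamma}\big\{p(|\beta_j|)+\nabla_jL(\bo)g_j\big\}\ge(\psi(1)-o(1))\lambda T-o(\mu)\|g\|^2 .
\end{equation}
For $j\in\Gamma$ we have $|\bo_j|\ge c_1/2$ and $\nabla_jL(\bo)=-p'(|\bo_j|)\sign(\bo_j)$. We claim that
\begin{equation}\label{s4}
p(|\beta_j|)-p(|\bo_j|)+\nabla_jL(\bo)g_j\ge-o(\mu)g_j^2 .
\end{equation}
If $|g_j|\le c_1/4$, this holds because $p'$ is $o(\mu)$-Lipschitz on $[c_1/4,\infty)$. Otherwise the left side is at least $-\tau\psi_\infty-b|g_j|\ge-C(\tau+b)g_j^2$, and $\tau+b=o(\mu)$.

Adding \eqref{s2}, \eqref{s3} and \eqref{s4} gives, for large $s$,
\[
0\ge F(\beta)-F(\bo)\ge c\mu\|g\|^2+c\lambda T .
\]
So $g=0$. As $F$ is even, its global minimizers are exactly $\pm\bo$.

For (iii), suppose $b=0$. Then $p$ is constant on $[c_1/2,\infty)$, so $P(\beta)\le P(\bo)$ for all $\beta\in\R^\Gamma$. Any such $\beta$ with $L(\beta)\le L(\bo)$ has $F(\beta)\le F(\bo)$, and hence equals $\pm\bo$.\qed

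\medskip
\noindent{\bf Proof of Corollary \ref{cor}.}
First take $\mu=s$ and $\lambda=\ln s$. Then $b=O(s^{-1}\ln^2s)$ and $s\ln d/n\le\ln s$, so \eqref{tuning} holds. Also $n_\kappa\sim s\ln d/\ln s$, so Theorem \ref{t2} applies with $\gamma/2$. The random events in its proof involve the penalty only through the net $\mathcal N$, the two levels used in the union bound for \eqref{bad}, and the integer $k$. If $\lambda$ and $\mu$ vary within fixed multiples of $\ln s$ and $s$, we can keep all of these, enlarging only the constant in \eqref{bad}. The conclusions thus hold whp for all such pairs simultaneously. By Lemma \ref{l4} with $u=v=\bb$, whp $cs\le|y|_n\le Cs$, so the data-driven pair is one of them.\qed

\section{Proof of Theorem 3}

\noindent{\bf Proof of (i).}
We use a change of measure in the style of \citet{VH}; see \citet{TS} for converses of this type in phase retrieval. An estimator may ignore observations, so we can assume $n=\lfloor(1-\gamma)s\ln d/\ln s\rfloor$. Let $f_\Gamma$ be the density of $y$ given $\Gamma$ and the design, and let $q(y)=(2s)^{-n}\exp(-\sum_i|y_i|/s)$. The decision regions of $\hat\Gamma$ are disjoint and $q$ is a probability density. Hence, for every $M>0$,
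\begin{equation}\label{com}
\PP(\hat\Gamma=\Gamma)\le\PP\big(f_\Gamma(y)>Mq(y)\big)+M\binom ds^{-1}.
\end{equation}
Given $\bs$, the variables $y_i/s$ are independent and uniformly sub-exponential. So whp $q(y)\ge(Cs)^{-n}$.

Let $\phi_v$ denote the $N(0,v)$ density, and let $\beta'$ be an independent copy of $\bs$ given $\Gamma$. Averaging over the noise gives
\[
\E[f_\Gamma(y)\mid\bs,Z]=\E_{\beta'}\prod_i\phi_{2\sigma^2}\big(\beta'^\top Z_i\beta'-\beta^{\star\top}Z_i\bs\big).
\]
Put $U=\|\beta'-\bs\|/\sqrt s=\dist(\beta',\bs)/\sqrt s$ and $\xi_i=\|\bs\|^2D_i(\beta'/\|\bs\|,\bb)$. By \eqref{sb}, $\PP(\xi_i\le z\mid\bs,\beta')\le Cz/(sU)$. Let $m=\min\{n,s-1\}$. Using $\phi_{2\sigma^2}(x)\le C(1+|x|)^{-2}$, \eqref{factor} and Lemma \ref{l2}, we get
\[
\E[1_{\mathcal G}f_\Gamma(y)]\le C^n\,\E\min\{1,C/(sU)\}^n\le C^ns^{-m}\,\E U^{-m}.
\]
Comparing volumes gives $\PP(U\le x)\le(Cx)^s$, so $\E U^{-m}\le C^s$. By Markov's inequality, whp $f_\Gamma(y)\le C^{n+s}s^{-m}$.

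The first term of \eqref{com} therefore tends to zero for $M=C^{n+s}s^{n-m}$. We have $n+s=o(s\ln(d/s))$ and $(n-m)\ln s\le(1-\gamma)s\ln(d/s)$. Since $\binom ds\ge(d/s)^s$, the second term tends to zero as well.\qed

\medskip
\noindent{\bf Proof of (ii).}
Keep the notation $\tau=\lambda/\kappa$ and $\psi_\infty=\sup\psi$. We show that whp some $\tilde\beta$ satisfies
\begin{equation}\label{goal}
Q(\tilde\beta,\tilde\beta)=y,\qquad P(\tilde\beta)\le(1-\gamma/3)s\tau\psi_\infty .
\end{equation}
This is enough. Indeed, $p(c_1/2)\sim\tau\psi_\infty$, so any $\beta$ with $F(\beta)\le F(\tilde\beta)$ has at most $(1-\gamma/4)s$ entries above $c_1/2$ in absolute value. Then $\dist(\beta,\bs)^2\ge\gamma sc_1^2/16$.

Property \eqref{goal} survives the deletion of observations, so we may assume $n=\lfloor(1-\gamma)n_\kappa\rfloor$. Then
\begin{equation}\label{range}
cs\le n\ll s\ln(d/s)\le Cn\ln\kappa .
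\end{equation}
Split $\Gamma^c$ into sets $J_1,J_2$ of size at least $d/3$. We condition on $y$, which is independent of the entries of the $Z_i$ indexed by $\Gamma^c\times\Gamma^c$. Put $z=y/\|y\|_n$, and note that $\|y\|_n\le Cs$ whp.

\emph{Step 1: a sparse approximate fit.}
We use the second moment method, as \citet{GZ} did for binary linear regression. Let $m=\lceil(1-\gamma/2)s\rceil$, and choose $m$ disjoint blocks of size $N=\lfloor d/(3m)\rfloor$ in $J_1$. Then $\ln N\sim\ln(d/s)$ and $\alpha:=n/m=o(\ln N)$. Form a random vector $v$ by choosing, independently in each block, one uniform position and a value uniform on $[-2,-1]\cup[1,2]$. Put $u=v/\|v\|$, $\delta=1/(\kappa\ln\kappa)$ and
\[
W=\E_u\prod_i\phi_{\delta^2}(z_i-u^\top Z_iu).
\]
Let $(v',u')$ be an independent copy of $(v,u)$. Given these vectors, $u^\top Z_iu$ and $u'^\top Z_iu'$ are jointly normal with unit variances and covariance $\ip u{u'}^2$. Since $\|z\|^2=n$, Gaussian convolution gives $\E W=\prod_i\phi_{1+\delta^2}(z_i)\ge e^{-Cn}$ and
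\begin{equation}\label{second}
\frac{\E W^2}{(\E W)^2}\le\E\big[(1-r^2)^{-n/2}e^{nr}\big],\qquad r=\frac{\ip u{u'}^2}{1+\delta^2}.
\end{equation}
Let $V=\dist(u,u')$, so that $|\ip u{u'}|=1-V^2/2$, and let $x_0=\sqrt\gamma/4$. Let $B\sim\mathrm{Bin}(m,1/N)$ be the number of blocks in which the two positions agree.

On $\{V>x_0\}$, $r$ is bounded away from one, so the integrand in \eqref{second} is at most $\exp(C_1\alpha\ip v{v'}^2/m)$ for a constant $C_1$. Given the positions, $\ip v{v'}$ is a sum of $B$ independent symmetric variables bounded by $4$. It is thus sub-Gaussian with variance proxy $16B$. If $B\le m/(64C_1\alpha)$, the conditional mean of the exponential is at most
\[
(1-32C_1\alpha B/m)^{-1/2}\le1+32C_1\alpha B/m .
\]
For $j>m/(64C_1\alpha)$ we use $\PP(B=j)\le(em/(jN))^j\le(C\alpha/N)^j$ and $\ip v{v'}^2/m\le16B$. The contribution of $\{V>x_0\}$ is therefore at most
\[
1+\frac{32C_1\alpha}N+\sum_{j\ge1}\Big(\frac{C\alpha e^{16C_1\alpha}}N\Big)^j=1+o(1).
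\]

Now suppose that $V\le x\le x_0$. Each block with different positions adds at least $1/(4m)$ to $V^2$, so $B\ge(1-\gamma/4)m$. This event has probability at most $2^mN^{-(1-\gamma/4)m}$. Let $\zeta,\zeta'\in[1,2]^m$ list the absolute values of the nonzero entries of $v,v'$, block by block. They are independent of the positions, and $\|\zeta/\|\zeta\|-\zeta'/\|\zeta'\|\|\le V$. Hence $\zeta$ lies in a cylinder of length $2\sqrt m$ and radius $2\sqrt m\,x$ around the line through $\zeta'$. Its volume is at most $C^mx^{m-1}$, so
\[
\PP(V\le x)\le C^mN^{-(1-\gamma/4)m}x^{m-1}\qquad(0<x\le x_0).
\]
Integration by parts gives $\E[V^{-(m-2)};V\le x_0]\le C^mN^{-(1-\gamma/4)m}$. Since $1-r^2\ge c\max\{\delta,V\}^2$, on $\{V\le x_0\}$ the integrand in \eqref{second} is at most $C^n\delta^{-(n-m+2)_+}V^{-(m-2)}$. Moreover $(n-m+2)_+\le(1-\gamma)s\ln(d/s)/\ln\kappa$ and $\ln(1/\delta)\sim\ln\kappa$. By \eqref{range}, the logarithm of the contribution of $\{V\le x_0\}$ is at most
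\[
\big\{(1-\gamma)-(1-\gamma/4)(1-\gamma/2)+o(1)\big\}\,s\ln(d/s)\to-\infty .
\]

By Chebyshev's inequality, whp $W\ge\E W/2$. The definition of $W$ then provides an $m$-sparse unit vector $u$, supported on $J_1$, with
\begin{equation}\label{fit}
\|z-Q(u,u)\|_n\le C\delta\sqrt{\ln(1/\delta)}=o(1/\kappa).
\end{equation}
We choose $u$ as a measurable function of $y$ and the entries indexed by $J_1\times J_1$.

\emph{Step 2: an exact fit.}
This step uses the quotient property of Gaussian matrices \citep[compare][]{Woj}. Let $\mathcal S$ be the set of $s$-sparse unit vectors supported on $J_2$. Let $\|\cdot\|_*$ be the norm on $\R^{J_2}$ whose unit ball is the convex hull of $\mathcal S$, so that $\|w\|_1\le\sqrt s\|w\|_*$. Given $u$, we have $2Q(u,w)=\sqrt2\,Gw$ for $w\in\R^{J_2}$, where $G$ has independent $N(0,1)$ entries. The minimax inequality of \citet{Gordon} states that for a compact set $\mathcal S$ of unit vectors and a standard normal vector $g$,
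\[
\E\min_{\|x\|=1}\max_{w\in\mathcal S}x^\top Gw\ge\E\max_{w\in\mathcal S}\ip gw-\sqrt n .
\]
Here the right side is at least $c\sqrt{s\ln(d/s)}-\sqrt n\gg\sqrt n$. The minimax is a $1$-Lipschitz function of $G$, so whp it exceeds $\sqrt n$. By separation, every $x\in\R^n$ then equals $2Q(u,w)$ for some $w$ with $\|w\|_*\le\|x\|_n$. In addition, the Gaussian case of Lemma \ref{l1} and \eqref{range} show that whp
\[
\|Q(w,w')\|_n\le\Lambda\|w\|_*\|w'\|_*\quad\text{for all }w,w'\in\R^{J_2},\qquad\Lambda=C\sqrt{\ln\kappa}.
\]

Start from $w_0=0$ and put $z^{(l)}=z-Q(u+w_l,u+w_l)$. Choose $w_{l+1}$ so that
\[
2Q(u,w_{l+1}-w_l)=z^{(l)},\qquad\|w_{l+1}-w_l\|_*\le\|z^{(l)}\|_n .
\]
Then $z^{(l+1)}=-Q(w_{l+1}-w_l,\,w_{l+1}+w_l)$. By \eqref{fit}, $\Lambda\|z^{(0)}\|_n\le1/8$ for large $s$. Induction gives $\|z^{(l)}\|_n\le2^{-l}\|z^{(0)}\|_n$ and $\|w_l\|_*\le2\|z^{(0)}\|_n$. So $w_l$ converges to some $w$ with $Q(u+w,u+w)=z$ and $\|w\|_1=o(\sqrt s/\kappa)$.

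The vector $\tilde\beta=\|y\|_n^{1/2}(u+w)$ fits $y$ exactly, and
\[
P(\tilde\beta)\le m\tau\psi_\infty+C\lambda\sqrt s\|w\|_1=(1-\gamma/2+o(1))s\tau\psi_\infty .
\]
This proves \eqref{goal}.\qed

\end{document}
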